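# Treewidth of the Conflict Graph and the Approximability of Lower-Bounded Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower-bounded clustering asks for a partition of $n$ objects into clusters with at least $k$ members which minimises the maximum radius or diameter. For symmetric distances which violate the triangle inequality, Casel (IPEC 2018) obtained constant ratios with parameterisation by the vertex cover number of the *conflict graph*, whose edges are the violating pairs. We show that bounded treewidth suffices. If the conflict graph has treewidth at most $t\ge1$, both objectives have an $\mathcal O(t)$-approximation with running time $(k+1)^{f(t)}n^{\mathcal O(1)}$ for a computable $f$, even under an upper bound on the number of clusters. Unless $\mathsf P=\mathsf{NP}$, the linear growth of the ratio is optimal for both objectives.

For the classical centre problem (radius, no lower bound), we obtain a ratio independent of $t$ in time $f(t)n^{\mathcal O(1)}$. For this problem and for lower-bounded radius, a dichotomy follows: unless $\mathsf P=\mathsf{NP}$, a minor-closed class of conflict graphs allows a constant ratio in polynomial time if and only if it has bounded treewidth. The constants in our algorithms are large.

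**Keywords and phrases** clustering, triangle inequality, conflict graph, treewidth, parameterised approximation

## 1 Introduction

Approximation algorithms for clustering usually conclude that two objects are close because both are close to a third. For lower-bounded clustering, also known as $r$-gather, this reasoning gives ratio 2 for the maximum radius and the maximum diameter [1, 2]. Without the triangle inequality, every constant ratio is NP-hard to achieve [1]. Which patterns of violations are responsible for this collapse?

Casel [5] made the question precise by means of the conflict graph. Two objects $u,v$ are adjacent in it if $d(u,v)>d(u,x)+d(x,v)$ for some object $x$. With the vertex cover number of this graph as parameter, she obtained ratio 2 for diameter and ratio 3 for radius. She also tried smaller parameters, but the resulting running times are exponential already when the conflicts form a perfect matching.

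Related work likewise confines the violations to few objects. There are parameterised approximations for TSP with respect to the number of objects in violating triangles, or the number of deletions which leave a metric [3, 18, 19]. For the centre problem, Zhou et al. obtain ratios 3 and 13 with these two parameters, as reported in [15]. The second parameter is incomparable with the one studied here. Treewidth has been used for centre problems [13] and metric repair [8], but there it restricts the graph which defines the distances. In our setting every metric has treewidth zero, so dynamic programming alone cannot succeed.

We allow every object to be involved in conflicts. If the conflict graph has treewidth $t$ and degeneracy $\delta\le t$, we compute an $\mathcal O(\delta)$-approximation for both objectives in time $(k+1)^{f(t)}n^{\mathcal O(1)}$. This is polynomial for each fixed $t$, and fixed-parameter in $t+k$. The algorithm also respects a bound on the number of clusters. For the centre problem, a refinement makes the ratio an absolute constant.

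The algorithm first sets aside crowded regions, in which conflicts can be avoided by colouring. The main structural result is that the remaining clustering problem can be written on a graph of bounded treewidth. This is so although the assumption concerns only the conflicts, and the graph of short distances may be dense. The reason is that an object which has no conflict with a long connected stretch is close to all of it, and thus reveals a crowded region.

Three lower bounds complete the picture. First, planar conflict graphs exclude every constant ratio for lower-bounded radius and for the centre problem, unless $\mathsf P=\mathsf{NP}$. For these two problems, bounded treewidth is therefore the exact boundary among minor-closed classes. Second, under the same assumption, the ratio for lower-bounded radius and diameter must grow linearly in $t$. Third, unless $\mathsf{FPT}=\mathsf W[1]$, lower-bounded diameter has no parameterised approximation with parameter $t$ alone. The additional parameter $k$, which is proposed in [5], thus makes a provable difference.

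## 2 Preliminaries

We refer to [6] for parameterised complexity and tree decompositions. Each numbered statement is preceded by its proof. No attempt is made to optimise constants.

### 2.1 Problem Definition

An instance consists of a set $V$ of $n$ vertices, a symmetric function $d\colon V\times V\to\mathbb Q_{\ge0}$ with $d(v,v)=0$, and integers $1\le k,s\le n$. A *cluster* is a set of at least $k$ vertices, and a *solution* is a partition of $V$ into at most $s$ clusters. Depending on the objective, the *cost* of a cluster $Q$ is
$$\operatorname{rad}(Q)=\min_{c\in Q}\max_{v\in Q}d(c,v)\qquad\text{or}\qquad\operatorname{diam}(Q)=\max_{u,v\in Q}d(u,v).$$
We minimise the maximum cost of a cluster. For each cluster we fix a *centre*: a minimising $c$ for radius, and any member for diameter.

The problems of [5] have $s=n$, and we call them *lower-bounded radius* and *lower-bounded diameter*. Radius with $k=1$ is the *centre problem*, usually called $k$-Center. It amounts to choosing at most $s$ centres.

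Our algorithms try every distance as a threshold $D$, abandon a threshold if some step fails, and return the best valid solution found. We analyse the run in which $D$ is the cost of a fixed optimal solution, whose clusters we call *optimal*.

Two vertices are *$r$-close* if their distance is at most $rD$. A sequence $v_0,\dots,v_j$, with repetitions allowed, has *length at most $L$* if $\sum_i d(v_{i-1},v_i)\le LD$. Let $H$ be the graph of 1-close pairs, and let $B(v,i)$ be the ball of radius $i$ around $v$ in $H$. An optimal cluster with centre $c$ lies in $B(c,1)$, and hence in $B(v,2)$ for each of its members $v$.

### 2.2 Conflicts

A pair $\{u,v\}$ is a *conflict* if $d(u,v)>d(u,x)+d(x,v)$ for some $x\in V$. The *conflict graph* $G_c$ has vertex set $V$ and the conflicts as edges. Let $t$ and $\delta$ be its treewidth and degeneracy, both taken to be 1 if there are no conflicts.

Then $\delta\le t$, and $G_c$ can be coloured greedily with $\delta+1\le2\delta$ colours. Any set $Z$ spans at most $\delta|Z|$ conflicts, so at least half of its members have at most $4\delta$ conflicts within $Z$. We put
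$$h=64\delta,\qquad m=8h,\qquad M=4m,\qquad \ell=19M.$$

The following consequence of the definition is used throughout. If $w$ is $r$-close to $v_0$ and has no conflict with any of $v_1,\dots,v_j$, and if $v_0,\dots,v_j$ has length at most $L$, then $w$ is $(r+L)$-close to $v_j$.

Call a set *$r$-tight* if any two of its members are $r$-close or in conflict. The vertices which are $r$-close to a given vertex form a $2r$-tight set. Let $\operatorname{maj}(W,r)$ be the set of vertices which are $r$-close to more than half of $W$. This set is also $2r$-tight, since any two of its members are $r$-close to a common vertex.

A *hub* of $W$ is a vertex of $V$ with more than $|W|/16$ conflicts in $W$. If $|W|\ge h$ and there are $a$ hubs, then
$$a|W|/16\le2\delta(a+|W|)\le a|W|/32+2\delta|W|,$$
so $a\le h$. Further, seven non-hubs together conflict with less than half of $W$. This gives:

▶ **Lemma 1.** *A set $W$ with $|W|\ge h$ has at most $h$ hubs. If $W$ is $r$-tight, $v_0\in W$, and $v_0,\dots,v_j$ is a sequence of non-hubs of length at most $L$ with $j\le6$, then $v_j\in\operatorname{maj}(W,r+L)$.*

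Balls of $H$ need not be tight, but few tight sets cover them. Let $Y$ be $r$-tight. If $|Y|<h$, put $A=Y$ and $Y'=\emptyset$. Otherwise let $A$ be the set of hubs of $Y$ and put $Y'=\operatorname{maj}(Y,r+1)$. By Lemma 1, $B(c,1)\subseteq Y'\cup A$ for all $c\in Y\setminus A$. The closed neighbourhood of $Y$ is therefore covered by $Y'$ and the 2-tight sets $B(a,1)$, $a\in A$. Iterating from a single vertex yields:

▶ **Lemma 2.** *For each $r$-tight set $Y$ there are a $(2r+2)$-tight set $Y'$ and a set $A$ with $|A|\le h$ such that $B(c,1)\subseteq Y'\cup A$ for all $c\in Y\setminus A$. Each ball $B(v,i)$ is covered by at most $(h+1)^i$ sets which are $(2^{i+1}-2)$-tight. For fixed $i$, all these sets can be computed in polynomial time.*

The last tool splits a large set into few conflict-free clusters. It is a coarse relative of the equitable colourings of degenerate graphs in [14]. Let $|W|\ge2hk$, and let $Y$ contain at least half of $W$ but no hub of $W$. Colour $G_c[Y]$ with at most $2\delta$ colours. Call a colour class *small* if it has fewer than $k$ members, and *large* otherwise.

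Let the weight of a vertex be its number of conflicts in $W$. The small classes have at most $2\delta k\le|W|$ members altogether, so their total weight is at most $4\delta|W|$. Each single weight is at most $|W|/16$. Cut each small class greedily into pieces of weight at most $|W|/4$, such that all but its last piece have weight above $3|W|/16$. The pieces and the large classes together number at most $22\delta+2\delta=24\delta$.

Reserve $k$ vertices in each large class, and complete the pieces one after another. Consider the vertices of $Y\cap W$ which lie in a large class, are not reserved, have not been moved and have no conflict with the current piece. There are at least
$$|W|/2-|W|/4-2\delta k-24\delta k\ge2\delta k$$
of them. Some $k$ of them have the same colour, and we move these into the piece. Hence:

▶ **Lemma 3.** *Let $|W|\ge2hk$, and let $Y$ contain at least half of $W$ and no hub of $W$. Then $Y$ can be partitioned in polynomial time into at most $h$ conflict-free clusters.*

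## 3 Setting Aside Crowded Regions

This section uses only the degeneracy, and all its steps take polynomial time. It depends on a number $R\ge2^{14}$ which is chosen later.

Choose a maximal set $N_0$ of *net points* with pairwise distance at least 5 in $H$. A breadth-first forest grown from $N_0$ partitions $V$ into *regions* $V_x$, $x\in N_0$. Each vertex of $V_x$ is joined to $x$ by a path of at most four edges inside $V_x$.

Let $W_x$ consist of the first $k$ vertices of a breadth-first search from $x$ alone. The optimal cluster of $x$ shows that $W_x\subseteq B(x,2)$, so these sets are disjoint. Each vertex of $W_x$ is joined to $x$ by a path of at most two edges inside $W_x$. We proceed as follows.

**step (1)** While some vertex is $R$-close to at least $2m$ unused net points, take $2m$ of them. Select $m$ of these which have at most $4\delta$ conflicts among the $2m$. Call the selected set $X$ a *reservoir* and mark its members as used.

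**step (2)** For each reservoir $X$, put $W_X=\bigcup_{x\in X}W_x$. Let $A_X$ consist of the hubs of $X$ and the hubs of $W_X$. Say that $X$ *accepts* the vertices of $\operatorname{maj}(X,5R)\setminus A_X$. Let $U_0$ be the set of vertices accepted by no reservoir.

Each reservoir is $2R$-tight and, as $4\delta\le m/16$, contains none of its own hubs. Lemma 1 gives $|A_X|\le2h$ and the following property.

**(A)** If $v_0\in X$, $1\le j\le6$, $v_1,\dots,v_j\notin A_X$, and $v_0,\dots,v_j$ has length at most $3R$, then $X$ accepts $v_j$.

For $U\subseteq V$, let $s(U)$ be the number of optimal clusters which meet $U$. Distinct net points lie in distinct optimal clusters. Of the $8h$ optimal clusters meeting a reservoir $X$, at least $6h$ avoid $A_X$. By (A), applied to sequences through their centres, these also avoid $U_0$. Thus
$$s(U_0)+h\cdot(\text{number of reservoirs})\le s.\tag{1}$$

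We show next that it suffices to cluster $U_0$. Let $\mathcal Q$ be a family of at most $s(U_0)$ disjoint clusters of cost at most $126D$ which cover $U_0$. Discard those which miss $U_0$. In each other cluster keep the centre and the members from $U_0$, and keep further members only as needed to reach size $k$. Each cluster now has at most $k$ members outside $U_0$.

Assign every uncovered vertex to a reservoir which accepts it, preferring $X$ for the vertices of $W_X$. Let $Y_X$ be the set assigned to $X$. We count the vertices of $W_X\setminus Y_X$.

At most $2hk$ vertices lie in sets $W_x$, $x\in X$, which meet $A_X$. Any other $w\in W_X$ is the end of a sequence $x,y,w$ of length at most 2 which starts in $X$ and avoids $A_X$. So $X$ accepts $w$, and $w$ is missing from $Y_X$ only if it belongs to some $Q\in\mathcal Q$. Let $c$ be the centre of $Q$ and let $u\in Q\cap U_0$. The sequence $x,y,w,c,u$ has length at most 254, so by (A) one of $c,u$ lies in $A_X$. At most $2h$ clusters meet $A_X$, and they account for at most $2hk$ further vertices.

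Since $|W_X|=8hk$, the set $Y_X$ contains at least half of $W_X$. It contains no hub of $W_X$ and is $10R$-tight. Lemma 3 splits it into at most $h$ clusters of diameter at most $10RD$. Together with (1), this shows:

▶ **Lemma 4.** *From at most $s(U_0)$ disjoint clusters of cost at most $126D$ which cover $U_0$, a solution of cost at most $10RD$ can be computed in polynomial time.*

Now fix any $U\subseteq U_0$. The *core* of $U$ is given by
$$N=\{x\in N_0: V_x\cap U\ne\emptyset\},\qquad V^+=\bigcup_{x\in N}B(x,6),\qquad H^+=H[V^+].$$
We write $B^+(v,i)$ for balls in $H^+$. Note that $B^+(x,6)=B(x,6)$ for $x\in N$.

The core is nowhere crowded. Suppose some vertex is $R$-close to all members of a set $Z\subseteq N$ of size $M$. At least $2m$ members of $Z$ have at most $4\delta$ conflicts in $Z$. Since step (1) has ended, one of them, say $x_0$, lies in a reservoir $X$. It is $2R$-close to at least $M-4\delta>2h$ points $x\in Z$, and for one of these the region $V_x$ avoids $A_X$. Go from $x_0$ to $x$, and then in at most four steps inside $V_x$ to a vertex $u\in U$. By (A), $X$ accepts $u$, a contradiction.

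It follows that an $R$-tight set contains fewer than $M+\delta\le2M$ points of $N$, since one of these points conflicts with at most $\delta$ of the others. By Lemma 2, each ball $B(v,13)$ therefore contains at most $\Delta=2M(h+1)^{13}$ points of $N$. Every vertex on a path of $H^+$ is within distance 6 of a point of $N$, and the points for consecutive vertices are at most 13 apart. We conclude:

▶ **Lemma 5.** *No vertex is $R$-close to $M$ points of $N$. Each ball $B^+(v,i)$ contains at most $\gamma(i)=\Delta^{i+1}$ points of $N$.*

## 4 Treewidth of the Conflict Graph

In this section, graph distances refer to $H^+$ unless stated otherwise.

### 4.1 Structure of the Core

For $S\subseteq V$, the *colour* of a vertex outside $S$ is its component in $G_c-S$. Vertices of different colours are never in conflict. A vertex $v\in V^+$ is *remote* if $B^+(v,\ell)\cap S=\emptyset$. A component of $H^+$ is *wide* if its diameter is at least $2\ell$. The link between conflicts and short distances is the following property of a core.

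**(∗)** For every $S\subseteq V$, every connected set of remote vertices in a wide component of $H^+$ has at most $\ell$ colours.

We prove (∗) for $R=2\ell$. For $v$ in a wide component, take a shortest path $v=v_0,\dots,v_{13(M-1)}$. Join each $v_{13i}$ to a point of $N$ by a path of at most six edges. The resulting set $T_v$ is connected, has at most $\ell$ vertices and contains $M$ distinct points of $N$. If $v$ is remote, then $T_v$ avoids $S$.

Let $v,v'$ be adjacent and remote, and suppose some colour occurs in $T_{v'}$ but not in $T_v$. Walk from $v$ to $v'$ and on through $T_{v'}$ to this colour, using at most $\ell$ edges. Let $z$ be the first vertex of the walk whose colour does not occur in $T_v$. It has no conflict with the earlier vertices of the walk or with $T_v$. So $z$ is $2\ell$-close to all of $T_v$, which contradicts Lemma 5.

Along a connected set of remote vertices, all sets $T_v$ thus have the same colours. As $v\in T_v$ and $|T_v|\le\ell$, we obtain:

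▶ **Lemma 6.** *For $R=2\ell$, the core of $U_0$ satisfies* (∗).

Define a graph $J$ on $V^+$ as follows. For each $x\in N$, join $x$ to all other vertices of $B(x,6)$, and add all conflicts inside $B(x,6)$. Then $J-N$ is a subgraph of $G_c$, and the ends of an edge of $J$ are at distance at most 12. We show that (∗) bounds the treewidth of $J$.

Put $\sigma=3\ell(t+1)$. For each $Z\subseteq V$ there is a set $S$ with $|S|\le\sigma$ such that every component of $G_c-S$ contains at most $|Z|/(3\ell)$ vertices of $Z$. To find it, root a tree decomposition of $G_c$. Repeatedly take a deepest node whose subtree holds more than this number of remaining vertices of $Z$, add its bag to $S$, and remove the subtree and its vertices. There are fewer than $3\ell$ rounds. We call $S$ a *splitter* for $Z$. Any $\ell$ of its colours together contain at most a third of $Z$.

Put $\kappa=2\ell+36$ and $\Lambda=2(\sigma+1)\kappa$. A connected set of $J$ is *long* if two of its vertices are at distance at least $\Lambda$, and *short* otherwise. Long sets lie in wide components.

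*Few disjoint long sets meet a ball.* Let $\Gamma=\gamma(i+\Lambda)$ and $g(i)=\Gamma+3\sigma\Gamma^{\sigma+1}$. Suppose that more than $g(i)$ disjoint long sets meet $B^+(v,i)$. In each of them, start at a vertex $p$ of this ball and follow a path of $J$ until the distance from $p$ first reaches at least $(\sigma+1)\kappa$.

For $1\le j\le\sigma+1$, let $p_j$ be the first vertex on the path at distance at least $j\kappa$ from $p$. This distance is less than $j\kappa+12$. Choose $x_j\in N$ within distance 6 of $p_j$. The points $x_j$ are pairwise more than $\kappa-24=2(\ell+6)$ apart.

All the paths and chosen points lie in $B^+(v,i+\Lambda)$, which contains at most $\Gamma$ points of $N$. Hence some $3\sigma$ of the paths avoid $N$ and share the same sequence $x_1,\dots,x_{\sigma+1}$. Since they avoid $N$, they are paths of $G_c$.

Let $S$ be a splitter for their $3\sigma$ starting vertices. At least $2\sigma$ of the paths avoid $S$, and each of these has a single colour. One of the $\sigma+1$ disjoint balls $B^+(x_j,\ell+6)$ also avoids $S$. By (∗), the corresponding ball $B(x_j,6)$ has at most $\ell$ colours. All the paths meet it, so $\ell$ colours contain two thirds of the starting vertices. This contradiction shows that at most $g(i)$ disjoint long sets meet any ball of radius $i$.

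*There is no large grid.* By the excluded grid theorem [16], treewidth above a computable function of $\beta$ forces a $\beta\times\beta$ grid minor. Such a minor of $J$ gives $\beta$ disjoint connected *rows* and $\beta$ disjoint connected *columns*, where each row intersects each column. Suppose these exist with
$$\beta>g(2\Lambda)+\gamma(3\Lambda)+t+1+2\sigma g(\ell+6).$$

Assume first that some row is short, and let $v$ be one of its vertices. All columns meet $B^+(v,\Lambda)$. So all but at most $g(\Lambda)$ of them are short and lie in $B^+(v,2\Lambda)$. In turn, all but at most $g(2\Lambda)$ rows are short and lie in $B^+(v,3\Lambda)$.

The unions of one such row and one such column are connected and pairwise intersecting, and at least $\beta-g(2\Lambda)$ vertices are needed to hit them all. By the bramble bound [17], $J[B^+(v,3\Lambda)]$ has treewidth at least $\beta-g(2\Lambda)-1$. But deleting at most $\gamma(3\Lambda)$ vertices turns this graph into a subgraph of $G_c$. Its treewidth is therefore at most $t+\gamma(3\Lambda)$, a contradiction.

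So all rows are long, and by symmetry so are all columns. Let $Z$ contain one vertex of each row, and let $S$ be a splitter for $Z$. Discard the rows and columns which come within distance $\ell+6$ of $S\cap V^+$. These are at most $\sigma g(\ell+6)<\beta/2$ of each kind.

The remaining rows and columns form a connected set of $J$ which contains more than half of $Z$. Replacing its edges by paths of $H^+$ with at most 12 edges gives a connected set of remote vertices. By (∗) it has at most $\ell$ colours, which contradicts the choice of $S$. Since $\delta\le t$, we have proved:

▶ **Lemma 7.** *If the core satisfies* (∗)*, the treewidth of $J$ is bounded by a computable function of $t$.*

### 4.2 Clustering the Core

A ball $B(x,6)$ may still hold arbitrarily many optimal clusters and possible centres. We first reduce these to a bounded number of options.

For $x\in N$, cover $B(x,5)$ by at most $(h+1)^5$ sets $Y$ which are 62-tight. For each of them take $Y'$ and $A$ from Lemma 2. The *cells* of $x$ are the intersections of $B(x,6)$ with the sets $Y'\cup A$ and with the sets $B(a,1)$, $a\in A$. In a cell of the first kind, the vertices from $A$ are called *special*.

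There are at most $(h+1)^6$ cells of $x$. Each has at most $h$ special vertices, and its other vertices form a 126-tight set. An optimal cluster which meets $U$ has its centre in some $B(x,5)$ with $x\in N$, so it lies in a cell. Allocate it to one such cell.

In each cell, keep the at most $h$ allocated clusters which contain a special vertex. If fewer than $2h$ others are allocated, keep them as well. Otherwise form $W$ from $k$ vertices of each of the others, and keep the at most $h$ of them which contain a hub of $W$. At least $h$ clusters remain, and their union satisfies the assumptions of Lemma 3. Replace them by at most $h$ conflict-free clusters.

This shows that $U$ is covered by at most $s(U)$ disjoint clusters of cost at most $126D$, each allocated to a cell containing it, with at most $3h$ per cell.

To find such a family, create $3h$ *labels* for each cell. Each vertex of $V^+$ receives at most one label, from a cell containing it, and may be *flagged* as a centre. We minimise the number of used labels subject to the following conditions.

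1. Every vertex of $U$ has a label.
2. Every used label is given to at least $k$ vertices, at least one of them flagged. For diameter, all labelled vertices are flagged.
3. Two vertices with the same label are 126-close if one of them is flagged.

Let $J'$ be the graph on $V^+$ and the labels which joins each label to the vertices of its cell, and joins two vertices of a common cell if they are not 126-close. A pair of the latter kind is an edge of $J$ or contains a special vertex of that cell.

Compute an optimal tree decomposition of $J$ by [4]. To every bag which originally contains $x\in N$, add the labels and special vertices of all cells of $x$. Since $x$ is adjacent in $J$ to all other vertices of its cells, this gives a tree decomposition of $J'$. Under (∗), its width is bounded in terms of $t$. By Lemma 5, so is the number of labels available to a vertex.

Now use dynamic programming on a nice version of this decomposition in which every edge is introduced once [6]. For a vertex in the bag, store its label and flag. For a label in the bag, store how many vertices have been counted for it, capped at $k$, and whether a flagged one is among them.

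Introducing an edge updates a counter or checks condition 3. At a join node, the vertex states must agree and the label states are added, subject to the cap. When a label is forgotten, condition 2 is checked and the label is counted if it is used. There are at most $(k+1)^{f(t)}$ states for a computable $f$, which yields:

▶ **Lemma 8.** *If the core of $U$ satisfies* (∗)*, then at most $s(U)$ disjoint clusters of cost at most $126D$ which cover $U$ can be computed in time $(k+1)^{f(t)}n^{\mathcal O(1)}$.*

Take $R=2\ell$ and $U=U_0$, and apply Lemmas 6, 8 and 4. As $10R<10^6\delta$, we arrive at the main result:

▶ **Theorem 9.** *For radius and diameter, with arbitrary $k$ and $s$, a $10^6\delta$-approximation can be computed in time $(k+1)^{f(t)}n^{\mathcal O(1)}$ for a computable function $f$. Here $\delta\le t$ are the degeneracy and the treewidth of the conflict graph, each taken to be at least 1.*

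### 4.3 The Centre Problem

Only Lemma 6 needs $R$ to grow with $\delta$. For the centre problem we take $R=2^{14}$ and enforce (∗) differently. Starting from $U=U_0$, we apply the following polynomial-time step as long as possible.

**step (3)** For $j\in\{1,3\}$, look for $u_1,\dots,u_j\in U$ with disjoint balls $B(u_i,2)$, and for $z_1,\dots,z_j\in V$ such that each vertex of these balls is 2000-close to one of $z_1,\dots,z_j$. Open $z_1,\dots,z_j$ as centres and remove the balls from $U$.

Each application lowers $s(U)$ by at least $j$. Consider the core of the final set $U$. For $x\in N$, the ball $B(x,6)$ contains $B(u,2)$ for some $u\in U$. Hence no vertex is 2000-close to all of such a ball, and no three vertices jointly cover three disjoint such balls in this way.

Fix $S$, and let $v$ be remote and in a wide component. If a vertex of $B^+(v,13)$ had a colour absent from $B^+(v,12)$, it would be 25-close to all of $B^+(v,12)$. This is impossible, as that ball contains some $B(x,6)$ with $x\in N$. So the set of colours in $B^+(v,12)$ stays the same along a connected set of remote vertices.

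We show that this set has at most two elements. The argument is a quantitative relative of Gallai's analysis of forcing classes [10]. If there are three colours, some tree in $B^+(v,12)$ with at most 25 vertices has three colours. Take a minimal such tree. It has exactly three colours, and each leaf is the only vertex of its colour. It is therefore a path $p_0,\dots,p_j$ whose inner vertices all have the third colour. The vertices $p_0,p_1,p_j$ have different colours and are pairwise 24-close.

Let $q_0=p_0,q_1,\dots$ be any path in $H^+-S$. By induction, $q_i$ is $(24+25i)$-close to each of the three vertices whose colour differs from its own. Indeed, one of the three differs in colour from both $q_i$ and $q_{i+1}$. The bound for this one grows by 1, and passing to another of the three adds at most 24.

Since $v$ is remote, every vertex of $B^+(v,62)\subseteq B^+(p_0,74)$ is thus 2000-close to one of the three vertices. Take the vertices at distances 0, 25 and 50 on a shortest path from $v$, and a point of $N$ within distance 6 of each. Their balls of radius 6 are disjoint and lie in $B^+(v,62)$, a contradiction. So (∗) holds.

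Lemma 8 now covers $U$ with at most $s(U)$ centres. Including those from step (3), at most $s(U_0)$ centres cover $U_0$. A reservoir $X=W_X$ accepts all but at most $2h$ of its own members by (A). By Lemma 3, $h$ centres therefore cover everything it accepts within distance $10RD$. Inequality (1) bounds the total number of centres by $s$, and so:

▶ **Theorem 10.** *For the centre problem, a $(10\cdot2^{14})$-approximation can be computed in time $f(t)n^{\mathcal O(1)}$ for a computable function $f$.*

## 5 Lower Bounds

Satisfiability is NP-complete for formulas with a planar incidence graph in which each clause has two or three literals and each variable occurs twice positively and once negatively [7]. From such a formula we build a graph $G$.

Fix an integer $\rho\ge3$. Unless specified otherwise, adjacent vertices have distance 1 and all other pairs have distance $\rho$. Two vertices are *near* if their distance is below $\rho$, and a solution is *cheap* if its cost is below $\rho$. We take $s=n$, with $k=3$ for radius and $k=4$ for diameter.

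*Consumers.* Certain vertices are called *tokens*. For radius, a *consumer* is a vertex with a private leaf, and it is attached to a token by an edge from its non-leaf vertex. For diameter, it is a triangle, attached to a token by three edges. The tokens of one consumer are pairwise non-adjacent.

As long as only the default distances are involved, a cheap solution puts each consumer into one cluster together with an attached token. We say that the consumer *takes* this token. For radius, the non-leaf vertex must be the centre of that cluster. No token is taken by two consumers. For diameter, a *sink* of a vertex is a private $K_4$ completely joined to it. It forms a cluster with or without the vertex.

*Variables.* A variable has tokens $p,p'$ for its positive occurrences and a token $q$ for its negative occurrence. Each will be attached to one consumer.

- For radius, join a vertex $y$ to $p,p',q$, add a path $q,q',w$, and give $w$ two leaves. In a cheap solution $p$ and $p'$ are not centres, since each has only $y$ available. If $q$ is taken, the cluster of $y$ must therefore be $\{y,p,p'\}$. Conversely, we can use $\{y,q,q'\}$, or use $\{y,p,p'\}$ and put $q'$ into the cluster of $w$.
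- For diameter, make $\{y,y',p,p'\}$ and $\{y,y',q,q'\}$ cliques and give $q'$ a sink. The cluster of $y$ must be one of these two cliques, and both choices are possible.

In both cases, $q$ cannot be taken together with $p$ or $p'$. The gadget has a partition of cost 1 without $p,p'$, and one without $q$.

*Clauses.* A clause is a consumer with one token for each literal. For diameter, these tokens have sinks. The gadget has a partition of cost 1 with any non-empty subset of its tokens.

For the first result we consider radius and identify each clause token with the corresponding variable token. In a cheap solution, the taken tokens describe a satisfying assignment. A satisfying assignment gives a solution of cost 1.

The graph $G$ is planar and bipartite, and it has maximum degree 3 once the leaves of the consumers are removed. The conflicts are exactly the pairs at distance 2 in $G$. On either side of the bipartition, they arise by replacing each vertex of the other side with a clique on its neighbours. For at most three neighbours this preserves planarity, and the leaf of a consumer can be drawn in the consumer's place. So $G_c$ is planar.

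For the centre problem, start from Dominating Set on planar graphs of maximum degree 3, which is NP-hard [11]. Subdividing an edge three times raises the domination number by exactly one, and doing so for all edges makes the graph bipartite. With distances 1 and $\rho$, the conflict graph is planar as before. Cost 1 is possible exactly if $s$ vertices dominate the graph. Since $\rho$ is arbitrary:

▶ **Theorem 11.** *Unless $\mathsf P=\mathsf{NP}$, neither lower-bounded radius with $k=3$ nor the centre problem has a polynomial-time constant factor approximation on instances with a planar conflict graph.*

A minor-closed class of unbounded treewidth contains all planar graphs [16]. With Theorem 9, this gives:

▶ **Corollary 12.** *Assume $\mathsf P\ne\mathsf{NP}$ and let $\mathcal G$ be a minor-closed class. Lower-bounded radius on instances with $G_c\in\mathcal G$ has a polynomial-time constant factor approximation if and only if $\mathcal G$ has bounded treewidth. The same holds for the centre problem.*

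To show that the ratio must grow with $t$, we pass information from variables to clauses without connecting them in $G_c$. This takes two more gadgets.

*Switches.* A switch has two *ports* $b,a$ and the following properties. After deletion of either port, it has a partition of cost 1. In every cheap solution, the cluster of at least one port lies inside the switch.

For radius, take a path $b,c,x_1,x_2,x_3,x_4,c',a$, and make $c,c'$ consumers by adding leaves. Without $a$, let $c$ take $b$, let $c'$ take $x_4$, and use $\{x_1,x_2,x_3\}$. The case without $b$ is symmetric. If neither consumer takes its port, they take $x_1$ and $x_4$, which leaves no cluster for $x_2$.

For diameter, take the tree formed by the paths
$$b,E_1,E_2,x,P,E_3,E_4,a\qquad\text{and}\qquad P,K,K'.$$
The nodes $b,x,a$ are single vertices, and each $E_i$ is a triangle. The node $P$ is a triangle with a pendant vertex $e$, the node $K$ consists of two disjoint edges, and $K'$ is a $K_4$. Adjacent nodes are completely joined.

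- Without $a$, use $\{b\}\cup E_1$, $E_2\cup\{x\}$, $E_3\cup E_4$ and $K'$. Combine the two edges of the perfect matching of $P$ with the two edges of $K$.
- Without $b$, use $E_1\cup E_2$, $\{x\}\cup(P\setminus\{e\})$, $\{e\}\cup E_3$ and $E_4\cup\{a\}$. Split $K\cup K'$ into two cliques of size 4.

Suppose that neither port has its cluster inside the switch. Then $b$ shares no cluster with a vertex of $E_1$, so some vertex of $E_2$ does. Likewise some vertex of $E_3$ shares a cluster with a vertex of $E_4$. Now $x$ has to use the triangle of $P$. The cluster of $e$ can then contain only an edge of $K$ or two vertices of $E_3$ besides $e$, which is too few.

*Chains.* A chain consists of tokens $\tau_0,\dots,\tau_\rho$ and $\rho$ consumers, the $i$th of which is attached to $\tau_{i-1}$ and $\tau_i$. Here we make the only exception to the default distances. For each vertex $v$ of the chain, $d(\tau_0,v)$ is the minimum of $\rho$ and the graph distance from $\tau_0$ to $v$ in the chain. The last consumer and $\tau_\rho$ are not near $\tau_0$, so the analysis of the variable and clause gadgets remains valid.

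For each occurrence of a literal, use one switch and two chains. One chain leads from $\tau_0=b$ to the variable token, and the other from $\tau_0=a$ to the clause token.

In a cheap solution, if the cluster of a port lies in its switch, the consumers of its chain are forced to take $\tau_1,\dots,\tau_\rho$ in turn. Each clause takes one of its tokens. For that occurrence the cluster of $a$ is thus not in the switch, so the cluster of $b$ is, and the variable token is taken. The taken variable tokens therefore describe a satisfying assignment.

Conversely, fix a satisfying assignment. For a true literal, let the first chain take the variable token, let the switch use $b$, and let the second chain take $a$. This leaves the clause token to the clause. For a false literal, let the first chain take $b$, let the switch use $a$, and let the second chain take the clause token. This gives a solution of cost 1.

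It remains to bound the components of $G_c$. Give each variable gadget and each clause gadget its own colour. A chain without its port gets the colour of the gadget it leads to. In a switch, the nodes at odd tree distance from $b$ get the variable's colour and the others get the clause's colour. As $a$ is at distance 7 from $b$, each port has the colour of the opposite end.

Let $\{u,v\}$ be a conflict witnessed by $z$. Then $u$ and $v$ are non-adjacent and both near $z$.

- If $z$ is a port, all other vertices near $z$ have the same colour.
- If $z$ is another vertex of a switch, any two differently coloured neighbours of $z$ are adjacent.
- Otherwise all vertices near $z$ have the colour of $z$, except possibly the port $\tau_0$ of its chain. If $u=\tau_0$, then $v$ is a neighbour of $z$ in the chain. So $d(u,v)\le d(u,z)+1$, and $z$ is no witness.

Every conflict thus joins two vertices of one colour. A colour comprises at most three chains of at most $4\rho$ vertices each, and at most 60 further vertices. Hence:

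▶ **Theorem 13.** *For every integer $\rho\ge3$, it is NP-hard to distinguish optimum 1 from optimum $\rho$ on instances whose conflict graph has components of at most $12\rho+60$ vertices. This holds for lower-bounded radius with $k=3$ and for lower-bounded diameter with $k=4$.*

The component size bounds the treewidth, so Theorems 9 and 13 match:

▶ **Corollary 14.** *Unless $\mathsf P=\mathsf{NP}$, the best ratio achievable in polynomial time on instances whose conflict graph has treewidth at most a fixed $t$ grows as $\Theta(t)$, for both lower-bounded radius and lower-bounded diameter.*

Finally we turn to the running time. Equitable Colouring asks for a proper $r$-colouring whose class sizes differ by at most one. It is W[1]-hard with parameter treewidth plus $r$ [9].

Add to the input graph a disjoint clique on fewer than $r$ vertices, so that $r$ divides the number of vertices, and then a disjoint $K_r$. This preserves the answer. With $n$ vertices in total, put $k=n/r$. Give the edges distance $\rho$ and the non-edges distance 1.

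Every conflict is an edge, so $t$ is bounded by the parameter, whatever the value of $\rho$. A solution of cost below $\rho$ is a proper colouring. It has at most $r$ classes by the choice of $k$, and at least $r$ because of the $K_r$. It is therefore an equitable $r$-colouring, and every such colouring has cost 1. Choosing $\rho$ larger than the claimed ratio shows:

▶ **Theorem 15.** *Unless $\mathsf{FPT}=\mathsf W[1]$, lower-bounded diameter has no $g(t)$-approximation with running time $f(t)n^{\mathcal O(1)}$, for any computable functions $f$ and $g$.*

## 6 Conclusions

Clustering tolerates any number of conflicts as long as they form a graph of bounded treewidth. For the two lower-bounded problems, the price in the ratio is linear in this treewidth. These results are classifications: the constants and the function $f$ are far from practical, and for a small vertex cover the algorithms of [5] have much better ratios.

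Two gaps remain. We do not know whether lower-bounded radius has a parameterised approximation with parameter $t$ alone, as Theorem 15 covers only diameter. Nor do we know whether Corollary 12 holds for diameter, since our gadgets for that objective create non-planar conflict graphs. It would also be interesting to carry Lemma 7 over to objectives which add up distances, such as facility location or TSP, where all thresholds have to be handled together.

## References

1. F. N. Abu-Khzam, C. Bazgan, K. Casel, and H. Fernau. Clustering with lower-bounded sizes. *Algorithmica*, 80(9):2517–2550, 2018.
2. G. Aggarwal, R. Panigrahy, T. Feder, D. Thomas, K. Kenthapadi, S. Khuller, and A. Zhu. Achieving anonymity via clustering. *ACM Transactions on Algorithms*, 6(3), 2010.
3. E. Bampis, B. Escoffier, and M. Xefteris. Improved FPT approximation for non-metric TSP. arXiv:2407.08392, 2024.
4. H. L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM Journal on Computing*, 25(6):1305–1317, 1996.
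5. K. Casel. Resolving conflicts for lower-bounded clustering. In *IPEC 2018*, LIPIcs 115, 23:1–23:14.
6. M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.
7. E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis. The complexity of multiterminal cuts. *SIAM Journal on Computing*, 23(4):864–894, 1994.
8. A. Etgar, A. C. Gilbert, and J. Tucker-Foltz. Structural tractability frontiers for metric repair. arXiv:2607.29649, 2026.
9. M. Fellows, F. Fomin, D. Lokshtanov, F. Rosamond, S. Saurabh, S. Szeider, and C. Thomassen. On the complexity of some colorful problems parameterized by treewidth. *Information and Computation*, 209(2):143–153, 2011.
10. T. Gallai. Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:25–66, 1967.
11. M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
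12. D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *Journal of the ACM*, 33(3):533–550, 1986. (Source of the threshold graph and net technique used in Sections 2 and 3.)
13. I. Katsikarelis, M. Lampis, and V. T. Paschos. Structural parameters, tight bounds, and approximation for $(k,r)$-center. *Discrete Applied Mathematics*, 264:90–117, 2019.
14. A. V. Kostochka, K. Nakprasit, and S. V. Pemmaraju. On equitable coloring of $d$-degenerate graphs. *SIAM Journal on Discrete Mathematics*, 19(1):83–95, 2005.
15. Z. Lin, C. Jia, L. Guo, and C. Chen. Parameterized and streaming algorithms for Euclidean fair $k$-center clustering. arXiv:2609.06384, 2026.
16. N. Robertson and P. D. Seymour. Graph minors. V. Excluding a planar graph. *Journal of Combinatorial Theory, Series B*, 41(1):92–114, 1986.
17. P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58(1):22–33, 1993.
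18. J. Zhao, Z. Sheng, and M. Xiao. Parameterized approximation algorithms for TSP on non-metric graphs. arXiv:2503.03642, 2025.
19. J. Zhou, P. Li, and J. Guo. Parameterized approximation algorithms for TSP. In *ISAAC 2022*, LIPIcs 248, 50:1–50:16.
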